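# Two-Sided Uniform Error Bounds for Operator-Valued Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator-valued random Fourier features approximate a $p\times p$ matrix-valued kernel on $\mathbb R^d$ by an average over $D$ random frequencies. We show that the expected uniform error, in spectral norm, is governed by two simpler quantities: the matrix error $P$ at a single point, and the largest uniform error $S$ along a fixed output direction. On a convex domain it lies between $\max(P,S)$ and $C\big(P+\log(e\min(d,p))\,S\big)$, where $C$ is absolute. Only integrability is assumed, and the factor $\log d$ is necessary. We also give an explicit bound in which the size of the domain multiplies only a directional moment of the features. For the Gaussian curl-free kernel, it lowers the number of features required by Brault, d'Alché-Buc and Heinonen from quadratic to linear in $d$, and we prove a matching lower bound.

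## 1 Introduction

Multi-task regression and vector field estimation call for models with coupled outputs. Operator-valued kernels provide such models, at a cost that grows quickly with the sample size. To reduce this cost, Brault et al. (2016) introduced Operator Random Fourier Features (ORFFs). Their main theorem bounds the uniform error of the approximation by applying a matrix Bernstein inequality at every point of a net of the domain.

That argument requires subexponential features. It also multiplies the entropy of the domain by the matrix variance and by the size of a single feature, both of which can grow with the output dimension. We show that the matrix fluctuation and the entropy of the domain contribute additively.

Our results are the following: (1) upper and lower bounds on the expected uniform error that match up to a constant in each fixed input dimension, for all output dimensions, sampling laws and numbers of features; (2) a proof that their logarithmic dependence on the input dimension cannot be removed; (3) explicit bounds, in expectation and in probability, that allow heavy-tailed features; and (4) the exact order of the error for the Gaussian curl-free and divergence-free kernels.

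Section 1.2 reviews earlier work and Section 2 describes the estimator. Section 3 states the bounds and applies them, and Section 4 lists what remains open. The proofs are in the appendices.

### 1.1 Notations

The spectral norm of a matrix is $\|\cdot\|$, and the $\ell_q$ norm of a vector is $\|\cdot\|_q$. The letters $C,c$ denote positive absolute constants that may change from line to line; any dependence on a parameter is shown by a subscript. We write $X\asymp Y$ when $cY\le X\le CY$. The $\varepsilon_j$ are independent uniform signs, independent of everything else.

### 1.2 Background

**Scalar kernels:** random Fourier features are due to Rahimi and Recht (2007). Sriperumbudur and Szabó (2015) obtained the optimal dependence $\sqrt{\log l/D}$ on $D$ and on the diameter $l$ of the domain. Szabó and Sriperumbudur (2019) and Chamakh et al. (2020) treated the unbounded scalar weights that arise from kernel derivatives, under Bernstein and Orlicz conditions. These results can be transferred to matrices through a net of the unit sphere, which adds $p$ to the entropy and requires light tails. That loss is harmless for the Gaussian curl-free kernel, but not in general.

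**Operator-valued kernels:** Brault et al. (2016) work with a matrix variance $b$, a scale $\bar u$ derived from the $\psi_1$ norm of $\|A(\omega)\|$, and $\sigma_p^2=\mathbb E\|\omega\|_2^2\|A(\omega)\|^2$, where $A$ is the matrix weight of Section 2. Their theorem gives uniform error $\epsilon$ with probability $1-\eta$ once $D$ is of order

$$
d\left(\frac b{\epsilon^2}+\frac{\bar u}{\epsilon}\right)\log\frac{p\,\sigma_p\,l}{\epsilon\,\eta}. \tag{1}
$$

Minh (2016) constructed bounded feature maps, allowed infinite-dimensional outputs, weakened the smoothness assumption, and proved convergence in Hilbert–Schmidt norm.

**Vector-valued random Fourier series:** the form of our bound comes from a theorem of Fernique. The supremum of a stationary Gaussian series in a Banach space is controlled by its norm at one point together with its worst scalar projection (see Ledoux and Talagrand, 1991, Chapter 13). Bednorz and Latała (2014, Theorem 8.1) proved the analogue for random signs and deterministic characters of a compact group. Here the frequencies and coefficients are themselves random, so a conditional application of such a result would leave the worst projection dependent on the sample. In addition, our domain is not a group, and the cosine process is not stationary.

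## 2 Operator-valued features and their error

### 2.1 The Monte-Carlo estimator

Let $\mu$ be a probability measure on $\mathbb R^d$. Let $A$ be a measurable map from $\mathbb R^d$ to the real positive semi-definite $p\times p$ matrices, with $\mathbb E_\mu\|A(\omega)\|<\infty$. We consider the kernel $K(x,z)=K_0(x-z)$, where

$$
K_0(\delta)=\mathbb E_\mu\big[\cos\langle\omega,\delta\rangle\,A(\omega)\big].
$$

By the operator-valued Bochner theorem, every continuous shift-invariant matrix kernel with an even signature $K_0$ has this form (Carmeli et al., 2010). Given independent $\omega_1,\dots,\omega_D\sim\mu$, the error of the ORFF approximation is

$$
F(\delta)=\frac1D\sum_{j=1}^D\cos\langle\omega_j,\delta\rangle\,A(\omega_j)-K_0(\delta).
$$

For a nonempty compact set $\mathcal C\subset\mathbb R^d$ of diameter $l$, put $T=\mathcal C-\mathcal C$ and $\|F\|_\infty=\sup_{\delta\in T}\|F(\delta)\|$.

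**Examples.** Let $\mu$ be the spectral measure of a scalar kernel. A constant $A$ gives the decomposable kernel. When $p=d$, the weight $A(\omega)=\omega\omega^*$ gives the curl-free kernel, and $A(\omega)=\|\omega\|_2^2I-\omega\omega^*$ gives the divergence-free kernel.

### 2.2 Pointwise and directional errors

For a unit vector $u\in\mathbb R^p$, write $a_u(\omega)=\langle u,A(\omega)u\rangle$ and $F_u(\delta)=\langle u,F(\delta)u\rangle$.

**Definition.** The *pointwise error* and the *directional error* are

$$
P=\mathbb E\|F(0)\|,\qquad S=\sup_{\|u\|_2=1}\mathbb E\sup_{\delta\in T}|F_u(\delta)|.
$$

Thus $P$ is the error of the sample mean of the matrices $A(\omega_j)$, and it does not involve the domain. The quantity $S$ concerns only scalar kernels, because $u$ is fixed before the frequencies are drawn.

## 3 Two-sided uniform error bounds

Three ideas enter the proof. (i) We measure entropy with a trimmed distance, which ignores the $2^n$ largest coordinates at the $n$-th level of chaining. Entropy numbers of this kind have exponentially unlikely upper deviations, whatever the tails of the features. (ii) As in the Gaussian theorem of Fernique, the net of the domain is adapted at each level to the current approximation of the direction $u$. (iii) Translation invariance shows that all but $O(\log d)$ levels together cost $O(S)$.

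**Theorem 1.** *For every pair $(A,\mu)$ as in Section 2, every nonempty compact $\mathcal C$ and every $D\ge1$,*

$$
\max(P,S)\le\mathbb E\|F\|_\infty\le C\,(P+\Lambda S),
$$

*where $\Lambda=\log(ep)$. If $\mathcal C$ is convex, one may take $\Lambda=\log(e\min(d,p))$.*

The next result shows that the logarithm of $d$ is necessary.

**Proposition 2.** *Fix $d\ge1$, $C_1\ge2$ and $C_2\ge0$. Suppose that $\mathbb E\|F\|_\infty\le C_1P+C_2S$ for all $p$, $D$, $(A,\mu)$ and all convex compact $\mathcal C\subset\mathbb R^d$. Then $C_2\ge c\log d/\log C_1$.*

When $S$ is replaced by an explicit moment bound, the factor $\Lambda$ disappears.

**Theorem 3.** *Let $1<\alpha\le2$ and $0<\gamma\le\alpha$. Suppose that for every unit vector $u$,*

$$
\mathbb E\,a_u(\omega)^\alpha\le\tau^\alpha,\qquad
\mathbb E\Big[a_u(\omega)^\alpha\big(\|\omega\|_2/\sqrt d\big)^\gamma\Big]\le\tau^\alpha\lambda^\gamma .
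$$

*Then, for every compact $\mathcal C$ of diameter $l$,*

$$
\mathbb E\|F\|_\infty\le CP+C_{\alpha,\gamma}\,\tau\left(\frac{d\log(e+\lambda l)}{D}\right)^{1-1/\alpha}.
$$

Passing from expectation to probability requires information at one point only.

**Proposition 4.** *Let $q\ge1$ and $P_q=(\mathbb E\|F(0)\|^q)^{1/q}$. With probability at least $1-e^{-q}$,*

$$
\|F\|_\infty\le C\Big(\mathbb E\|F\|_\infty+P_q+\|K_0(0)\|\sqrt{q/D}\Big).
$$

Theorems 1 and 3 and Proposition 4 are proved in Appendix B, and Proposition 2 in Appendix D.

### 3.1 The number of features

The proof of (1) uses, at every point $\delta$ of a net, a matrix Bernstein bound of the form

$$
\mathbb P\{\|F(\delta)\|\ge\epsilon\}\le2p\exp\big(-cD\min(\epsilon^2/b,\ \epsilon/\bar u)\big),\qquad\epsilon>0.
$$

Assume this bound at $\delta=0$ only. Integration gives

$$
P_q\le C\sqrt{b(q+\log 2p)/D}+C\bar u(q+\log2p)/D.
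$$

Apply Theorem 3 with $\alpha=\gamma=2$, and then Proposition 4, noting that $\|K_0(0)\|\le\tau$. We obtain $\|F\|_\infty\le\epsilon$ with probability at least $1-\eta$ as soon as

$$
D\ge C\left(\frac b{\epsilon^2}+\frac{\bar u}\epsilon\right)\log\frac{2p}\eta+\frac{C\tau^2}{\epsilon^2}\left(d\log(e+\lambda l)+\log\frac1\eta\right). \tag{2}
$$

Here one may take $\tau^2=\sup_u\mathbb Ea_u^2\le b+\|K_0(0)\|^2$ and $\lambda=\sigma_p/(\tau\sqrt d)$. In (2), the dimension $d$ no longer multiplies $b$, $\bar u$, $\log p$ or $\log(1/\eta)$, and the factor $\log(1/\epsilon)$ of (1) is absent.

### 3.2 Application to curl-free and divergence-free kernels

**Corollary 5.** *Let $\mu=\mathcal N(0,I_d)$, let $\mathcal C$ be a Euclidean ball of diameter $l$, and put $\Theta=\min\{1,\sqrt{d\log(e+l)/D}\}$.*

*i) For the curl-free kernel, $\mathbb E\|F\|_\infty\asymp\Theta+d/D$.*

*ii) For the divergence-free kernel, with $d\ge2$ and $l\ge e$, $\mathbb E\|F\|_\infty\asymp d\,\Theta$.*

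The proof is in Appendix C, and other bandwidths follow by scaling. For the curl-free kernel and $\epsilon\le c$, a number of features of order $d\log(e+l)/\epsilon^2$ is therefore necessary and sufficient for expected error $\epsilon$. This kernel has $\tau^2=3$ but $b\ge d+1$, so (1) asks for at least order $d^2/\epsilon^2$ features. The Hilbert–Schmidt norm has the same quadratic scale, since $\mathbb E\|F(0)\|_{\rm HS}^2=d(d+1)/D$.

**Heavy tails.** Consider the curl-free kernel built from a Matérn kernel of smoothness $\nu>1$. Then $\omega=g/\sqrt Y$, where $g\sim\mathcal N(0,I_d)$ and $Y$ is an independent gamma variable of shape $\nu$ and mean $1$. The $\psi_1$ norm of $\|A(\omega)\|$ is infinite, so (1) does not apply. Since $\mathbb EY^{-s}<\infty$ for $s<\nu$, Theorem 3 applies whenever $\alpha+\gamma/2<\nu$, with $\tau$ and $\lambda$ independent of $d$. In particular, $\alpha=2$ is allowed when $\nu>2$.

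## 4 Conclusion

The uniform error of ORFFs reduces to a matrix problem at one point and a scalar problem on the domain, with no assumption on tails. The reduction loses a factor $\log d$ on the scalar term, and this loss is optimal over convex domains. We do not know whether it is needed on Euclidean balls. We also do not know whether $\log p$ is the best factor that depends on $p$ alone. The absolute constants come from general chaining theorems and have not been optimized.

## A Reminder on Rademacher and empirical processes

Let $\boldsymbol\omega=(\omega_1,\dots,\omega_D)$ be an i.i.d. sample from a probability space. For a function $g$, put $g(\boldsymbol\omega)=(g(\omega_j))_{j\le D}$ and $G_g=\sum_j(g(\omega_j)-\mathbb Eg)$. For a bounded set $V\subset\mathbb R^D$ and a class of functions $\mathcal G$, define

$$
r(V)=\mathbb E_\varepsilon\sup_{v\in V}\Big|\sum_j\varepsilon_jv_j\Big|,\qquad
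Z(\mathcal G)=\sup_{g\in\mathcal G}\Big|\sum_j\varepsilon_jg(\omega_j)\Big|,\qquad R(\mathcal G)=\mathbb EZ(\mathcal G).
$$

**(T1) Classical inequalities** (Ledoux and Talagrand, 1991, Chapters 4 and 6).

- *Symmetrization.* We have $\mathbb E\sup_g|G_g|\le2R(\mathcal G)$. For $q\ge1$, we have $\|Z(\mathcal G)\|_{L^q}\le2\|\sup_g|G_g|\|_{L^q}+\sqrt{qD}\,\sup_g|\mathbb Eg|$.
- *Khintchine.* We have $\sup_{v\in V}\|v\|_2\le\sqrt2\,r(V)$.
- *Contraction.* Multiplying the coordinates by fixed numbers in $[-1,1]$ increases neither $r(V)$ nor the $L^q$ norm of a Rademacher sum. Applying 1-Lipschitz maps that vanish at $0$ to the coordinates at most doubles $r(V)$.
- *Hoffmann-Jørgensen.* If $\mathbb P\{Z(\mathcal G)>t\}\le1/24$, then $R(\mathcal G)\le C\big(t+\mathbb E\max_j\sup_g|g(\omega_j)|\big)$.

**(T2) Control by two points** (Talagrand, 1995, Theorem 3.1.1). Let $\mathcal A$ be a set of samples of probability at least $1/2$, and let $k\ge1$. Outside an event of probability at most $4\cdot2^{-k}$, there are $y,y'\in\mathcal A$ and a partition $I_0,I_1,I_2$ of $\{1,\dots,D\}$ such that $|I_0|\le k$, $\boldsymbol\omega=y$ on $I_1$, and $\boldsymbol\omega=y'$ on $I_2$.

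**(T3) Weak and strong moments** (Dilworth and Montgomery-Smith, 1993). For $q\ge1$,

$$
\Big\|\sup_{v\in V}|\langle\varepsilon,v\rangle|\Big\|_{L^q}\le C\Big(r(V)+\sup_{v\in V}\|\langle\varepsilon,v\rangle\|_{L^q}\Big).
$$

**(T4) The Bernoulli theorem** (Bednorz and Latała, 2014, Theorem 1.1, combined with the majorizing measure theorem). There are decompositions $v=v'+v''$ of the elements of $V$, and sets $N_n\subset\mathbb R^D$ with $|N_n|\le2^{2^n}$, such that for every $v\in V$,

$$
\|v''\|_1+\sum_{n\ge0}2^{n/2}\min_{w\in N_n}\|v'-w\|_2\le C\,r(V).
$$

**(T5) The decomposition theorem for empirical processes** (Talagrand, 2021, Theorem 6.8.3, which rests on the method of Bednorz and Martynek, 2022). Let $\mathcal F$ be a finite class of centered square-integrable functions, and let $\Sigma=\mathbb E\max_f|G_f|$. Then $\mathcal F\subset\mathcal F'+\mathcal F''$, where

$$
\sqrt D\,\gamma_2(\mathcal F',L^2)+\gamma_1(\mathcal F',L^\infty)+\mathbb E\sup_{f''\in\mathcal F''}\|f''(\boldsymbol\omega)\|_1\le C\Sigma
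$$

and $\gamma_1,\gamma_2$ are the generic chaining functionals. Write $f=f'+f''$ accordingly. Intersecting the two admissible sequences of partitions gives deterministic maps $\pi_n$ on $\mathcal F$, each with at most $2^{2^n}$ values, such that for every $f$,

$$
\sum_{n\ge0}\Big(2^{n/2}\sqrt D\,\|f'-\pi_nf\|_{L^2}+2^n\|f'-\pi_nf\|_{L^\infty}\Big)\le C\Sigma. \tag{3}
$$

## B Proof of the uniform error bounds

### B.1 Trimmed entropy numbers

For $v\in\mathbb C^D$ and $n\ge0$, let $\rho_n(v)$ be the Euclidean norm of $v$ after its $2^n$ largest coordinates in modulus are deleted. This splitting is classical for Rademacher sums (Montgomery-Smith, 1990). The quantity $\rho_n(v)$ is nonincreasing in $n$ and nondecreasing in each $|v_j|$. For $1<\alpha\le2$,

$$
\rho_{n+1}(v+w)\le\rho_n(v)+\rho_n(w),\qquad
\rho_n(v)\le2^{n(1/2-1/\alpha)}\|v\|_\alpha,\qquad
\sum_{n\ge0}2^{n/2}\rho_n(v)\le C\|v\|_1. \tag{4}
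$$

For the first inequality, delete the union of the two exceptional sets. For the second, note that every remaining coordinate is at most $2^{-n/\alpha}\|v\|_\alpha$. For the third, let $v^*$ be the nonincreasing rearrangement of $|v|$. Then $\rho_n(v)\le\sum_{m\ge n}2^{m/2}v^*_{2^m}$ and $\sum_m2^mv^*_{2^m}\le2\|v\|_1$.

Put $\rho_n(v,N)=\min_{w\in N}\rho_n(v-w)$. For bounded $V\subset\mathbb R^D$, define

$$
e_n(V)=\min_{N\subset\mathbb R^D,\ |N|\le2^{2^n}}\ \sup_{v\in V}\rho_n(v,N),\qquad J(V)=\sum_{n\ge0}2^{n/2}e_n(V).
$$

The minimum is attained, because the centers can be projected onto a box containing $V$. The terms of $J$ vanish for $2^n\ge D$. Each $e_n$ is continuous for the Hausdorff distance, so the random variables used below are measurable.

Since $\rho_n(v-w)\le\rho_n(v'')+\|v'-w\|_2$, the sets $N_n$ of (T4) satisfy

$$
\sup_{v\in V}\sum_{n\ge0}2^{n/2}\rho_n(v,N_n)\le C\,r(V). \tag{5}
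$$

In particular,

$$
2^{n/2}e_n(V)\le C\,r(V)\qquad\text{for every }n. \tag{6}
$$

### B.2 Chaining with trimmed distances

The next lemma is a converse to (5). Its proof uses Talagrand's device of stopping the chain separately in each coordinate; compare Bednorz and Latała (2014, Theorem 3.1).

**Lemma 6.** *Let $V\subset\mathbb R^D$ be bounded, and let $N_n\subset\mathbb R^D$ satisfy $1\le|N_n|\le2^{2^{n+5}}$ for $n\ge1$. Then $r(V)\le C\Gamma$, where*

$$
\Gamma=\sup_{v\in V}\Big(\|v\|_2+\sum_{n\ge1}2^{n/2}\rho_{n+5}(v,N_n)\Big).
$$

*Proof.* We may assume $\Gamma>0$. Fix $v\in V$. Let $w_0=0$, and for $n\ge1$ let $w_n\in N_n$ attain $\rho_{n+5}(v,N_n)$.

*Thresholds.* Let $\beta_n'$ be the smallest of the numbers $2^{-i/2}\Gamma$, $i\in\{0,\dots,n\}$, that is at least $2^{n/2}\rho_{n+5}(v-w_n)$. Put

$$
\beta_n=\max_{m\ge0}2^{-|n-m|/2}\beta_m',\qquad \theta_n=2^{-n}\beta_n.
$$

Then $\beta_0=\Gamma$, $\sum_n\beta_n\le C\Gamma$, and $\beta_{n+1}/\beta_n\in\{2^{-1/2},1,2^{1/2}\}$. Hence $2^{-3/2}\le\theta_{n+1}/\theta_n\le2^{-1/2}$. Moreover,

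$$
\sum_j\min(|v_j-w_{n,j}|,\theta_n)^2\le2^{n+5}\theta_n^2+2^{-n}\beta_n^2=33\cdot2^n\theta_n^2. \tag{7}
$$

Fix $n^*$ with $2^{n^*}\ge D$. Let $n_j$ be the first $n<n^*$ with $|w_{n+1,j}-w_{n,j}|>2\theta_n$, and let $n_j=n^*$ if there is none. Then $v=\sum_{n<n^*}\Delta_n+z$, where

$$
\Delta_{n,j}=(w_{n+1,j}-w_{n,j})\mathbf 1_{n<n_j},\qquad z_j=v_j-w_{n_j,j}.
$$

*Increments.* We have

$$
|\Delta_{n,j}|\le2\min(|v_j-w_{n,j}|,\theta_n)+6\min(|v_j-w_{n+1,j}|,\theta_{n+1}),
$$

so (7) gives $2^{n/2}\|\Delta_n\|_2\le C\beta_n$. The vector $\Delta_n$ is determined by $w_1,\dots,w_{n+1}$ and $\beta_1,\dots,\beta_n$. As $v$ varies, it therefore takes at most $3^n2^{2^{n+7}}$ values.

Let $s\ge C$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-s}$ we have $|\langle\varepsilon,\Delta_n\rangle|\le s2^{n/2}\|\Delta_n\|_2$ for all $n$ and $v$. Integrating over $s$ gives $\mathbb E\sup_v|\sum_n\langle\varepsilon,\Delta_n\rangle|\le C\Gamma$.

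*Remainder.* Let $m_j$ be the first $m\le n^*$ with $|v_j-w_{m,j}|>\theta_m$, and let $m_j=n^*+1$ if there is none. Since $|v_j|\le\Gamma=\theta_0$, we have $m_j\ge1$. For $n\le m_j-2$ we have $|w_{n+1,j}-w_{n,j}|\le\theta_n+\theta_{n+1}\le2\theta_n$, so $n_j\ge m_j-1$. Therefore

$$
|z_j|\le\theta_{m_j-1}+\sum_{n=m_j-1}^{n_j-1}2\theta_n\le C\theta_{m_j}.
$$

At most $33\cdot2^m$ indices have $m_j=m$. This follows from (7) when $m\le n^*$, and from $D\le2^{n^*}$ otherwise. Hence $\|z\|_1\le C\sum_m2^m\theta_m\le C\Gamma$. ∎

### B.3 An inequality for product classes

**Proposition 7.** *On any probability space, let $\mathcal F$ be a finite class of integrable functions and $\mathcal H$ a finite class of measurable functions with values in $[-1,1]$. Put $\mathcal F\mathcal H=\{fh:f\in\mathcal F,\ h\in\mathcal H\}$. Then*

$$
R(\mathcal F\mathcal H)\le C\Big(R(\mathcal F)+\max_{f\in\mathcal F}\mathbb EJ\big((f\mathcal H)(\boldsymbol\omega)\big)\Big), \tag{8}
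$$

$$
R(\mathcal F\mathcal H)\le C\Big(R(\mathcal F)+\log\log(16|\mathcal F|)\,\max_{f\in\mathcal F}R(f\mathcal H)\Big). \tag{9}
$$

*Proof.* Multiplying every $f$ by the indicator of $\{\max_{\mathcal F}|f|\le M\}$ does not increase the right-hand sides, and the left-hand side converges as $M\to\infty$. We may thus assume that the functions are bounded. Next, enlarge the probability space by one uniform sign and multiply every $f$ by it. No term of (8) or (9) changes, and now the functions are centered with $\mathbb E\max_f|G_f|=R(\mathcal F)$.

Take $f'$, $f''$ and $\pi_n$ from (T5). Write

$$
X_n(f)=\rho_n\big((f-\pi_nf)(\boldsymbol\omega)\big),\qquad U=\max_f\sum_n2^{n/2}X_n(f),\qquad Y_n(g)=e_n\big((g\mathcal H)(\boldsymbol\omega)\big).
$$

*Step 1: $\mathbb EU\le CR(\mathcal F)$.* Let $g_m=\pi_{m+1}f-\pi_mf$. Almost surely,

$$
X_n(f)\le\rho_n(f''(\boldsymbol\omega))+\sum_{m\ge n}\|g_m(\boldsymbol\omega)\|_2.
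$$

By (4), it follows that

$$
U\le C\max_f\|f''(\boldsymbol\omega)\|_1+C\max_f\sum_m2^{m/2}\|g_m(\boldsymbol\omega)\|_2.
$$

The first maximum has expectation at most $CR(\mathcal F)$, by (T5). For a bounded function $g$, the inequality $e^x\le1+2x$ on $[0,1]$ and Markov's inequality give

$$
\mathbb P\big\{\|g(\boldsymbol\omega)\|_2^2>2D\|g\|_{L^2}^2+x\|g\|_{L^\infty}^2\big\}\le e^{-x}.
$$

Apply this to the at most $2^{3\cdot2^m}$ possible functions $g_m$, with $x=(3+s)2^m$ and $s\ge1$. By (3), the second maximum is at most $C\sqrt s\,R(\mathcal F)$ with probability at least $1-2e^{-s}$. Integration over $s$ proves the claim.

*Step 2: upper deviations of the entropy numbers.* For every fixed integrable $g$,

$$
\mathbb P\{Y_{n+3}(g)>4\,\mathbb EY_n(g)\}\le4\cdot2^{-6\cdot2^n}. \tag{10}
$$

To see this, apply (T2) to $\mathcal A=\{Y_n(g)\le2\mathbb EY_n(g)\}$ with $k=6\cdot2^n$. Take optimal nets for the samples $y$ and $y'$. Form all vectors that agree with a point of the first net on $I_1$, agree with a point of the second net on $I_2$, and vanish on $I_0$. There are at most $2^{2^{n+1}}$ of them. Every $(gh)(\boldsymbol\omega)$ is within $4\mathbb EY_n(g)$ of one of them after $2^n+2^n+6\cdot2^n=2^{n+3}$ coordinates are deleted.

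*Step 3: nets for the product class.* Since $|h|\le1$, the first inequality of (4) gives $Y_{n+1}(\pi_nf)\le Y_n(f)+X_n(f)$. Apply (10) at level $n+1$ to each of the at most $2^{2^n}$ deterministic functions $\pi_nf$. Because $\sum_n4\cdot2^{-11\cdot2^n}<1/100$, there is an event $\mathcal E$ of probability at least $0.99$ on which, for all $n$ and $f$,

$$
Y_{n+4}(\pi_nf)\le4\,\mathbb EY_n(f)+4\,\mathbb EX_n(f).
$$

Let $N_n$ be the union, over the values of $\pi_nf$, of optimal nets for $Y_{n+4}(\pi_nf)$. Then $|N_n|\le2^{2^{n+5}}$, and on $\mathcal E$,

$$
\rho_{n+5}\big((fh)(\boldsymbol\omega),N_n\big)\le X_n(f)+4\,\mathbb EX_n(f)+4\,\mathbb EY_n(f). \tag{11}
$$

*Step 4: proof of (8).* Lemma 6 and Khintchine's inequality show that, on $\mathcal E$,

$$
\mathbb E_\varepsilon Z(\mathcal F\mathcal H)\le C\Big(r(\mathcal F(\boldsymbol\omega))+U+\mathbb EU+\max_f\mathbb EJ\big((f\mathcal H)(\boldsymbol\omega)\big)\Big).
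$$

By Step 1, the number $t=\mathbb E[Z(\mathcal F\mathcal H)\mathbf 1_{\mathcal E}]$ is bounded by the right-hand side of (8). Markov's inequality gives

$$
\mathbb P\{Z(\mathcal F\mathcal H)>50t\}\le\mathbb P(\mathcal E^c)+1/50\le1/24.
$$

Also, $\mathbb E\max_{j,f}|f(\omega_j)|\le\sqrt2R(\mathcal F)$. The Hoffmann-Jørgensen inequality now yields (8).

*Step 5: proof of (9).* Let $n_1\ge0$ be the least integer with $|\mathcal F|\le2^{2^{n_1}}$. For $n<n_1$, keep the nets of (11). By (6),

$$
\sum_{n<n_1}2^{n/2}\mathbb EY_n(f)\le Cn_1R(f\mathcal H).
$$

For each $f$, apply (T2) to $\{r((f\mathcal H)(\boldsymbol\omega))\le2R(f\mathcal H)\}$ with $k=12\cdot2^{n_1}$. Outside an event of probability $1/100$, for every $f$ one can set at most $k$ coordinates of $(f\mathcal H)(\boldsymbol\omega)$ to zero and obtain a set $V_f$ with $r(V_f)\le4R(f\mathcal H)$.

For $n\ge n_1$, redefine $N_n$ as the union over $f$ of the nets that (5) provides for $V_f$. Then $|N_n|\le2^{2^{n+1}}$ and $k+2^n\le2^{n+5}$. Hence

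$$
\sum_{n\ge n_1}2^{n/2}\rho_{n+5}\big((fh)(\boldsymbol\omega),N_n\big)\le CR(f\mathcal H).
$$

Repeat Step 4 on the intersection of the two good events, noting that $2/100+1/50<1/24$. ∎

From now on, $\mathcal H=\{h_t:t\in T\}$ with $h_t(\omega)=\cos\langle\omega,t\rangle$. Proposition 7 extends to this class by monotone convergence along finite subsets of a countable dense subset of $T$.

### B.4 Entropy of a scalar trigonometric sum

Fix $a\in\mathbb R^D$ and $\omega_1,\dots,\omega_D\in\mathbb R^d$. Put

$$
z(t)=\big(a_je^{i\langle\omega_j,t\rangle}\big)_{j\le D},\qquad V=\{\operatorname{Re}z(t):t\in T\}.
$$

We begin with the usual volume argument for translation-invariant distances (Marcus and Pisier, 1981).

**Lemma 8.** *Let $W\subset\mathbb R^d$ be compact, with positive volume and $\operatorname{vol}(T+W)\le2^{2^n}\operatorname{vol}(W)$. Then $e_n(V)\le\sup_{s,s'\in W}\rho_n(z(s)-z(s'))$.*

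*Proof.* Take a maximal family of points $t_i\in T$ for which the sets $t_i+W$ are disjoint. It has at most $2^{2^n}$ members. By maximality, every $t\in T$ satisfies $t-t_i=s-s'$ for some $i$ and some $s,s'\in W$. Then $|z_j(t)-z_j(t_i)|=|z_j(s)-z_j(s')|$ for every $j$. ∎

**Lemma 9.** *If $\mathcal C$ is convex, then $J(V)\le C\log(ed)\,r(V)$.*

*Proof.* The set $T$ is convex and symmetric, and the case $T=\{0\}$ is trivial. Restrict to the span of $T$ and change coordinates linearly, transforming the frequencies by duality. By John's theorem we may assume that

$$
[-1,1]^d\subset T\subset[-d,d]^d.
$$

Let $n_0$ be the least integer with $2^{n_0}\ge8d\log_2(2d)$. By (6), the levels $n\le n_0+2$ contribute at most $C\log(ed)\,r(V)$ to $J(V)$.

Let $V^{\rm lo}$ be the projection of $V$ on the coordinates with $\|\omega_j\|_\infty\le1$, and $V^{\rm hi}$ its projection on the others. Since $e_{n+1}(V)\le e_n(V^{\rm lo})+e_n(V^{\rm hi})$, it suffices to bound the contribution of the levels $n\ge n_0+2$ by $Cr(V)$ for each of these two sets.

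*Low frequencies.* Let $n\ge n_0$ and $x=2^n/d$. Dividing $[-d,d]^d$ into $\lfloor2^x\rfloor^d$ equal cubes gives $e_n(V^{\rm lo})\le2d^22^{-x}\|a\|_2$. Since $2^{-x/2}\le(2d)^{-4}$,

$$
2^{n/2}e_n(V^{\rm lo})\le\sqrt x\,2^{-x/2}\|a\|_2.
$$

The sum over $n\ge n_0$ is at most $C\|a\|_2$. This is at most $Cr(V)$, because $a\in V$.

*High frequencies.* We keep only these coordinates, also in $z$. Let $Q=[-\frac12,\frac12]^d$. For $s,t\in Q$, we have $s\pm t\in T$ and

$$
2\sin\langle\omega,s\rangle\sin\langle\omega,t\rangle=h_{s-t}(\omega)-h_{s+t}(\omega).
$$

Absorbing signs into the $\varepsilon_j$, we obtain for each $s\in Q$

$$
\mathbb E_\varepsilon\sup_{t\in Q}\Big|\sum_j\varepsilon_ja_j\,|\sin\langle\omega_j,s\rangle|\,\sin\langle\omega_j,t\rangle\Big|\le r(V).
$$

As $\|\omega_j\|_\infty>1$,

$$
\int_Q|\sin\langle\omega_j,s\rangle|\,ds\ge\int_Q\sin^2\langle\omega_j,s\rangle\,ds=\frac12\Big(1-\prod_{k\le d}\frac{\sin\omega_{j,k}}{\omega_{j,k}}\Big)\ge\frac{1-\sin1}2>\frac1{13}.
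$$

Jensen's inequality in $s$, followed by contraction, gives $r(\operatorname{Im}z(Q))\le13\,r(V)$.

Apply (5) to the real and imaginary parts of $z(Q)$. This yields sets $N_n$ of at most $2^{2^{n+1}}$ complex vectors such that the functions $\phi_n(t)=\rho_{n+1}(z(t),N_n)$ satisfy $\sum_n2^{n/2}\phi_n(t)\le Cr(V)$ on $Q$. Their averages $\bar\phi_n=\int_Q\phi_n$ satisfy the same bound.

We have $\phi_n\le2\bar\phi_n$ on at least half of $Q$. So for some $w\in N_n$, the set

$$
W=\{s\in Q:\rho_{n+1}(z(s)-w)\le2\bar\phi_n\}
$$

has volume at least $2^{-1-2^{n+1}}$. For $n\ge n_0$,

$$
\operatorname{vol}(T+W)\le(2d+1)^d\le2^{2^{n+2}}\operatorname{vol}(W).
$$

Lemma 8 and (4) give $e_{n+2}(V^{\rm hi})\le4\bar\phi_n$. Summing over $n\ge n_0$ completes the proof. ∎

### B.5 Proof of Theorem 1

The lower bound holds because $0\in T$ and $|F_u(\delta)|\le\|F(\delta)\|$.

For the upper bound, let $\mathcal U$ be a $1/4$-net of the unit sphere of $\mathbb R^p$ with $|\mathcal U|\le9^p$. Every symmetric matrix $M$ satisfies $\|M\|\le2\max_{u\in\mathcal U}|\langle u,Mu\rangle|$.

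We first center the weights, which avoids an additive remainder in symmetrization. Let $u_0\in\mathcal U$ maximize $\mathbb Ea_u$. If this maximum is zero, then $A=0$ almost surely and there is nothing to prove. Otherwise, put

$$
c_u=\frac{\mathbb Ea_u}{\mathbb Ea_{u_0}}\in[0,1],\qquad f_u=a_u-c_ua_{u_0},\qquad\mathcal F=\{f_u:u\in\mathcal U\}.
$$

Then $\mathbb Ef_u=0$ and $G_{f_uh_t}=D\big(F_u(t)-c_uF_{u_0}(t)\big)$. Symmetrization gives

$$
D\,\mathbb E\|F\|_\infty\le2DS+4R(\mathcal F\mathcal H),\qquad R(\mathcal F)\le4DP,\qquad R(f_u\mathcal H)\le4DS+\sqrt D\,\mathbb E|f_u|.
$$

By the Cauchy–Schwarz inequality, Khintchine's inequality and symmetrization,

$$
\sqrt D\,\mathbb E|f_u|\le\mathbb E\|f_u(\boldsymbol\omega)\|_2\le\sqrt2\,R(\{f_u\})\le4\sqrt2\,DS.
$$

Thus $R(f_u\mathcal H)\le CDS$. Inequality (9) now gives the theorem with $\Lambda=\log(ep)$. If $\mathcal C$ is convex, (8) and Lemma 9 give it with $\Lambda=\log(ed)$. ∎

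### B.6 Proof of Theorem 3

Take $\mathcal F=\{a_u:u\in\mathcal U\}$. Symmetrization gives $D\,\mathbb E\|F\|_\infty\le4R(\mathcal F\mathcal H)$ and $R(\mathcal F)\le2DP+\tau\sqrt D$. Since $\sqrt D\le D^{1/\alpha}$, by (8) it suffices to prove that

$$
\mathbb EJ(V)\le C_{\alpha,\gamma}\,\tau D^{1/\alpha}\big(d\log(e+\lambda l)\big)^{1-1/\alpha}, \tag{12}
$$

where $V$ is the set of Section B.4 with $a=a_u(\boldsymbol\omega)$. We may assume $l>0$. Write $x=2^n/d$ and $x_0=2\log_2(4+4\lambda l)$.

The net $\{0\}$ and (4) give $2^{n/2}\mathbb Ee_n(V)\le\tau D^{1/\alpha}2^{n(1-1/\alpha)}$. The levels with $x\le x_0$ therefore form a geometric sum that is bounded as in (12).

For $x>x_0$, let $s$ be uniform in the centered Euclidean ball of radius $l_n=4l2^{-x}\le l$. We have $\mathbb E_s\langle\omega,s\rangle^2\le l_n^2\|\omega\|_2^2/d$, and $|e^{iy}-1|^\alpha\le4|y|^\gamma$ for real $y$. Hence

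$$
\mathbb E_s\|z(s)-z(0)\|_\alpha^\alpha\le\theta^\alpha:=4\sum_ja_j^\alpha\big(l_n\|\omega_j\|_2/\sqrt d\big)^\gamma.
$$

The subset $W$ of the ball on which $\|z(s)-z(0)\|_\alpha\le2\theta$ has at least half of its volume. Consequently,

$$
\operatorname{vol}(T+W)/\operatorname{vol}(W)\le2(2l/l_n)^d\le2^{2^n}.
$$

Lemma 8 and (4) give $2^{n/2}e_n(V)\le4\theta\,(dx)^{1-1/\alpha}$. Since $\lambda l_n\le2^{-x/2}$, Jensen's inequality gives $\mathbb E\theta\le4\tau D^{1/\alpha}2^{-\gamma x/(2\alpha)}$. The levels with $x>x_0$ thus contribute at most $C_{\alpha,\gamma}\tau D^{1/\alpha}d^{1-1/\alpha}$, which proves (12). ∎

### B.7 Proof of Proposition 4

We may assume $P_q<\infty$. Put

$$
Z=\sup_{t\in T}\Big\|\sum_j\varepsilon_jh_t(\omega_j)A(\omega_j)\Big\|,\qquad\Psi=\mathbb E_\varepsilon Z,\qquad\xi=\Big(\mathbb E_\varepsilon\Big\|\sum_j\varepsilon_jA(\omega_j)\Big\|^q\Big)^{1/q}.
$$

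By symmetrization,

$$
\mathbb E\Psi+\|\xi\|_{L^q}\le2D\Big(\mathbb E\|F\|_\infty+P_q+\|K_0(0)\|\sqrt{q/D}\Big). \tag{13}
$$

Fix the sample, a unit vector $u$ and an index set $I$ with $|I|\le\lceil q\rceil$. With probability at least $2^{-|I|-1}\ge8^{-q}$, all the signs in $I$ are positive and $\sum_{j\notin I}\varepsilon_ja_u(\omega_j)\ge0$. Hence $\|\sum_{j\in I}A(\omega_j)\|\le8\xi$.

Apply (T2) to $\{\Psi\le2\mathbb E\Psi\}$ with $k=8\lceil q\rceil$. Outside an event of probability $4\cdot2^{-8q}\le e^{-q}/12$,

$$
\Psi\le4\,\mathbb E\Psi+\Big\|\sum_{j\in I_0}A(\omega_j)\Big\|\le4\,\mathbb E\Psi+64\,\xi.
$$

By (T3) and contraction, $(\mathbb E_\varepsilon Z^q)^{1/q}\le C(\Psi+\xi)$. By Markov's inequality, each of the bounds $Z\le12e(\mathbb E_\varepsilon Z^q)^{1/q}$ and $\xi\le12e\|\xi\|_{L^q}$ fails with probability at most $e^{-q}/12$. Therefore $\mathbb P\{Z>x\}\le e^{-q}/4$ for $x=C(\mathbb E\Psi+\|\xi\|_{L^q})$.

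Finally, let $F'$ be an independent copy of $F$. Since $\|F'\|_\infty\le2\mathbb E\|F\|_\infty$ with probability at least $1/2$,

$$
\mathbb P\{\|F\|_\infty>2\mathbb E\|F\|_\infty+2x/D\}\le2\,\mathbb P\{\|F-F'\|_\infty>2x/D\}\le4\,\mathbb P\{Z>x\}\le e^{-q}.
$$

Together with (13), this proves the proposition. ∎

## C The curl-free and divergence-free kernels

We prove Corollary 5. Let $\kappa=\|K_0(0)\|$, which equals $1$ for the curl-free kernel and $d-1$ for the divergence-free kernel. In both cases $a_u$ is chi-square with $\kappa$ degrees of freedom.

**Upper bounds.** We have $\mathbb Ea_u^2\le3\kappa^2$. Polar coordinates give $\mathbb E[a_u^2\|\omega\|_2^2]=(d+4)\mathbb Ea_u^2$. So Theorem 3 applies with $\alpha=\gamma=2$, $\tau^2=3\kappa^2$ and $\lambda^2=5$.

For the curl-free kernel, $P$ is the error of a standard Gaussian sample covariance matrix, and $P\asymp\sqrt{d/D}+d/D$ (Koltchinskii and Lounici, 2017). Positivity of $A$ also gives $\|F\|_\infty\le\|F(0)\|+2$. Since $\sqrt{d/D}\le\Theta+d/D$, the upper bound in i) follows.

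For the divergence-free kernel, the triangle inequality gives $P\le C(\sqrt{d/D}+d/D)\le Cd/\sqrt D$. Also, $\mathbb E\|F\|_\infty\le2\mathbb E\|A(\omega)\|=2d$. The upper bound in ii) follows.

**Lower bounds.** Suppose first that $l\ge e$ and that $m=\min(D,d\log l)$ exceeds a large constant $C_0$.

Let $t,t'$ satisfy $\|t+t'\|_2\ge1$ and $\|t-t'\|_2\ge1$. Then $|h_t-h_{t'}|=2|\sin X\sin X'|$, where $X$ and $X'$ are centered Gaussian variables of variance at least $1/4$. For $c$ small enough, each of the events $|\sin X|\le c$, $|\sin X'|\le c$ and $a_u\le c\kappa$ has probability at most $1/12$. So $|a_u(h_t-h_{t'})|\ge c_1\kappa$ with probability at least $3/4$, where $c_1=2c^3$. By Hoeffding's inequality, this holds at $D/2$ or more of the sample points with probability at least $1-e^{-D/8}$.

By volume comparison, a maximal subset of $T$ whose distinct points are separated in this way has at least $l^d/2$ elements. Choose $n$ with $m/64<2^n\le m/32$, and keep $2^{2^n}+1$ of these points. They form at most $2^{D/16}$ pairs. With probability at least $1/2$, any two of the corresponding vectors $v,v'\in(a_u\mathcal H)(\boldsymbol\omega)$ therefore satisfy $\rho_{n+1}(v-v')\ge c_1\kappa\sqrt D/2$.

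In any net of size $2^{2^n}$, two of these vectors share a nearest center. On this event, (4) gives $e_n((a_u\mathcal H)(\boldsymbol\omega))\ge c_1\kappa\sqrt D/4$. By (6) and symmetrization,

$$
c\kappa\sqrt{mD}\le R(a_u\mathcal H)\le2DS+\kappa\sqrt D.
$$

For $C_0$ large enough, we conclude that $S\ge c\kappa\Theta$.

Consider now the remaining cases. For the curl-free kernel, they satisfy $\Theta\le C\sqrt{d/D}\le CP$. Since $P\ge cd/D$ always, i) follows. For the divergence-free kernel, $l\ge e$ and $m\le C_0$ give $\Theta\le C/\sqrt D$. Take $\delta=u\in T$. The variable $a_u$ is independent of $\langle\omega,u\rangle$, so Jensen's inequality gives

$$
S\ge\kappa\,\mathbb E\Big|\frac1D\sum_j\cos\langle\omega_j,u\rangle-e^{-1/2}\Big|\ge\frac{c\kappa}{\sqrt D}.
$$

This proves ii). ∎

## D Necessity of the logarithmic factor

We prove Proposition 2. A scalar Gaussian kernel with $A=1$ on a ball has $P=0$ and $\mathbb E\|F\|_\infty=S>0$. Hence $C_2\ge1$.

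### D.1 A Gaussian process on a tree

Fix integers $B\ge2$ and $M\ge1$. Put $n_k=B^{2k}$ and $N=n_1+\dots+n_M$. A *path* is a sequence $y=(y_1,\dots,y_M)$ with $y_k\subset\{1,\dots,n_k\}$, so there are $2^N$ paths.

Let $\mathcal I$ be the set of triples $\iota=(k,y_{<k},i)$, where $k\le M$, $y_{<k}$ is an initial segment of a path, and $i\le n_k$. Its size $L$ satisfies $B^{2M}\le L\le N2^N$. For a path $y$, define $x^y,m^y\in\mathbb R^{\mathcal I}$ by

$$
x^y_{(k,y_{<k},i)}=1/n_k,\qquad m^y_{(k,y_{<k},i)}=\mathbf 1_{i\in y_k},
$$

with all other coordinates zero. Note that $\|x^y\|_1=M$ and $\|x^y\|_2\le1$. Let $g$ be a standard Gaussian vector in $\mathbb R^{\mathcal I}$. We need three estimates.

First, the level-$k$ part of $\langle g,x^y\rangle$ has variance $1/n_k$. It depends only on $y_{<k}$, which takes at most $2^{2n_k/B^2}$ values. The Gaussian maximal inequality at each level gives

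$$
\mathbb E\max_y|\langle g,x^y\rangle|\le CM/B. \tag{14}
$$

Second, fix $y$ and consider $\sum_\iota g_\iota x^y_\iota m^{y'}_\iota$, where $y'$ first differs from $y$ at level $k$. Later levels contribute nothing, and earlier levels contribute what they do for $y'=y$. Level $k$ contributes at most $n_k^{-1}\sum_i|g_{(k,y_{<k},i)}|$ in absolute value, a variable with mean at most $1$ and variance at most $1/n_k$. Hence

$$
\mathbb E\max_{y'}\Big|\sum_\iota g_\iota x_\iota^ym_\iota^{y'}\Big|\le1+2\sum_kn_k^{-1/2}\le3. \tag{15}
$$

Third, define a random path recursively by $\hat y_k=\{i:g_{(k,\hat y_{<k},i)}>0\}$. The Gaussian variables visited at each level are independent of the earlier ones, so

$$
\mathbb E\sum_\iota g_\iota x_\iota^{\hat y}m_\iota^{\hat y}=\frac M{\sqrt{2\pi}},\qquad\mathbb E\sum_\iota|g_\iota|x^{\hat y}_\iota\le M. \tag{16}
$$

### D.2 Realization by a kernel

The Johnson–Lindenstrauss lemma states that, for $n\ge2$ vectors of norm at most $1$ and $0<\theta<1$, some linear map into dimension at most $C\theta^{-2}\log n$ preserves all their inner products to within $\theta$. Apply it to the coordinate vectors of $\mathbb R^{\mathcal I}$ and the vectors $m^y/\sqrt N$, with $\theta=1/(\pi M\sqrt N)$. The target dimension is at most $CM^2N^2\le B^{C_3M}$, where $C_3$ is absolute.

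Thus, if $d\ge B^{C_3M}$, there are vectors $\omega_\iota,t^y\in\mathbb R^d$, with the points $\pm\omega_\iota$ all distinct, such that

$$
|\langle\omega_\iota,t^y\rangle-\pi m^y_\iota|\le1/M\qquad\text{for all }\iota,y. \tag{17}
$$

Let $\mu$ be uniform on the points $\pm\omega_\iota$. Take $p=2^N$ and $A(\pm\omega_\iota)=\sqrt L\,\operatorname{diag}(x^y_\iota)_y$. Let $T$ be the convex hull of the points $\pm t^y$, and let $\mathcal C=T/2$, so that $\mathcal C-\mathcal C=T$.

If $\hat\mu_\iota$ is the empirical frequency of $\{\pm\omega_\iota\}$, then $F(t)$ is diagonal, with

$$
\sqrt D\,F(t)_{yy}=\sum_\iota\sqrt{DL}\,(\hat\mu_\iota-1/L)\,x^y_\iota\cos\langle\omega_\iota,t\rangle.
$$

By convexity, the supremum defining $S$ is attained at a coordinate vector.

As $D\to\infty$, the vector $\sqrt{DL}(\hat\mu-1/L)$ converges in law to $g-\bar g\mathbf 1$, where $\bar g$ is the average of the coordinates of $g$. Its second moment stays bounded, so the expectations of all its seminorms converge. Dropping $\bar g$ changes each of the three limits below by at most $M/\sqrt L\le\min(1,M/B)$. It therefore suffices to study

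$$
X(y,t)=\sum_\iota g_\iota x^y_\iota\cos\langle\omega_\iota,t\rangle.
$$

*Pointwise error.* By (14), $\lim\sqrt D\,P\le CM/B$.

*Directional error.* Fix $y$ and apply contraction to the map $s\mapsto1-\cos s$, conditionally on the $|g_\iota|$. A linear function on $T$ attains its largest absolute value at some $t^{y'}$. By (15) and (17),

$$
\mathbb E\sup_{t\in T}|X(y,t)|\le\|x^y\|_2+2\,\mathbb E\max_{y'}\Big|\sum_\iota g_\iota x^y_\iota\langle\omega_\iota,t^{y'}\rangle\Big|\le1+2(3\pi+1).
$$

Hence $\lim\sqrt D\,S\le C$.

*Uniform error.* By (17), $|1-\cos\langle\omega_\iota,t^y\rangle-2m^y_\iota|\le1/M$. By (16),

$$
\lim\sqrt D\,\mathbb E\|F\|_\infty\ge\tfrac12\,\mathbb E\big[X(\hat y,0)-X(\hat y,t^{\hat y})\big]-1\ge\frac M{\sqrt{2\pi}}-2.
$$

The assumed inequality therefore forces

$$
\frac M{\sqrt{2\pi}}-2\le\frac{CC_1M}B+CC_2.
$$

Choose $B=\lceil C'C_1\rceil$ with $C'$ a large absolute constant. Since $C_2\ge1$, we obtain $C_2\ge cM$ whenever $B^{C_3M}\le d$. Hence

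$$
C_2\ge c\max\Big(1,\Big\lfloor\frac{\log d}{C_3\log B}\Big\rfloor\Big)\ge c'\,\frac{\log d}{\log C_1}.\qquad∎
$$
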